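# The Number of Simultaneous Projections Needed by Deterministic Methods for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A simultaneous projection moves a point onto several hyperplanes at once, or toward them with chosen weights, at the price of one linear system. We consider all deterministic methods that learn about a real $m\times n$ matrix $A$ only from such steps, and we allow them unlimited memory and computation. For $n\le m/2$ we show that finding $x$ with $Ax>0$ takes order $\min\{n,\sqrt m\}$ steps in the worst case, even when the range of $A$ contains a positive vector whose entries are all at least half their mean. Thus, for $\sqrt m\le n\le m/2$, the factor $\sqrt m$ in the iteration count of interior-point methods is optimal in this class. With no assumption on conditioning, order $n$ steps are needed. For $n=\lfloor m/2\rfloor$, the same argument shows that constant-factor $\ell_r$ regression needs order $m^{|r-2|/(2r+|r-2|)}$ steps, which is $m^{1/3}$ for $r=1$ and $r=\infty$. These are the exponents of known algorithms.

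## 1. Introduction

The relaxation method of Agmon [2] and Motzkin and Schoenberg [15] treats one violated inequality at a time. In 1979 Todd [18] proposed paying for a linear system at each iteration and using it to project onto several hyperplanes together. He asked whether such a method could be polynomial, and whether it could improve the dependence of the convergence rate on the condition number $\phi$ of the system.

Steps of this kind, with weights attached to the hyperplanes, have since become a basic operation of linear programming. An interior-point iteration is a weighted least-squares fit to all $m$ hyperplanes, and Renegar [17] showed that order $\sqrt m$ such fits suffice for each digit of accuracy. Up to logarithmic factors, $m^{1/3}$ fits give an approximate solution of an $\ell_\infty$ or $\ell_1$ regression problem [5, 8]. For $\ell_r$ regression the count is $m^{\gamma(r)}$ [1], where

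$$\gamma(r)=\frac{|r-2|}{2r+|r-2|},\qquad \gamma(\infty)=\frac13 .$$

Special structure can help. Vladu [20] reduces $\sqrt m$ to about $m^{1/3}$ for quadratic programs with symmetric M-matrices, which are the Gram matrices of Todd's obtuse sets of constraints. It is natural to ask whether the general exponents are only artifacts of the known methods.

The earlier lower bounds that we know are of two kinds. Those of the first kind concern particular families of interior-point methods. Todd and Ye [19] obtained order $m^{1/3}$ iterations for long-step primal-dual methods, and Deza, Nematollahi and Terlaky [7] nearly $\sqrt m$ for path-following methods. Allamigeon et al. [3] obtained exponentially many iterations with data of exponential length. Bounds of the second kind allow arbitrary strategies but different operations, such as matrix-vector products [11, 16] or optimization over a small ball [4]. The closest to our work is that of Kornowski and Shamir [11]. They show that a deterministic method using products with $A$ and $A^T$ needs about $\phi^{2/3}$ of them.

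Here we allow both arbitrary deterministic strategies and arbitrary weighted projections, provided that the matrix is seen only through these projections. Section 2 describes this class of methods. Sections 3 and 4 construct an adversary who replies to each step while keeping both feasibility and infeasibility possible. Section 5 proves the lower bound. For $n\le m/2$ it is of order $\min\{n,\sqrt m\}$ on very well conditioned systems, and it rises to order $n$ as the conditioning deteriorates. It also shows that the $\phi^{2/3}$ barrier survives the use of simultaneous projections, which limits what can be achieved on Todd's second question. Section 6 gives an upper bound that matches in the well conditioned case. Section 7 shows that $\gamma(r)$ is optimal in our class for every $r$, when $n=\lfloor m/2\rfloor$.

These results have three restrictions. The data and the answers are exact real numbers. Each right-hand side counts as a step, and entries of $A$ cannot be inspected free of charge, so nothing is claimed about algorithms that exploit a known sparsity pattern. Finally, the methods are deterministic. This matters when $m$ is much larger than $n$, since the randomized method of Lee and Sidford [12] needs only about $\sqrt n$ linear systems. We do not know whether randomization helps when $n$ is proportional to $m$. The exact dependence on the conditioning also remains open.

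## 2. Simultaneous Projection Methods

Throughout, $A$ is a real $m\times n$ matrix of rank $n$ with rows $a^1,\dots,a^m$, and $e$ is the vector of ones. We write $u\cdot v$ for the inner product and $\|u\|$ for the Euclidean length. The expressions $uv$, $u/v$ and $\sqrt u$ are taken componentwise.

A *query* consists of $z\in R^n$, $c\in R^m$, a weight $d_0\in[0,\infty)$, and weights $d_1,\dots,d_m\in[0,\infty]$ with every $d_0+d_i>0$. Its *answer* is the minimizer $x$ of

$$d_0\|x-z\|^2+\sum_{i=1}^m d_i\,(a^i\cdot x-c_i)^2, \tag{1}$$

together with $Ax$. An infinite weight stands for the constraint $a^i\cdot x=c_i$, and the Lagrange multipliers of these constraints are supplied too. If the rows with infinite weight are dependent, a nontrivial linear relation among them is also a valid answer.

A *method* is any deterministic rule that chooses each query, and finally an output, from $m$, $n$ and the earlier answers. Only queries are counted.

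**Example 1.** Take $d_0=1$, $d_i=\infty$ for $i\in I$, and $d_i=0$ otherwise. The answer is the projection of $z$ onto the hyperplanes indexed by $I$. This is Todd's step, here with no requirement that their normals be obtuse. With $I$ empty we obtain $Az$, so $n$ queries determine $A$.

With $d_0=0$ and $D=\operatorname{diag}(d_1,\dots,d_m)$ finite, the answer is $(A^TDA)^{-1}A^TDc$. This is the step of interior-point and reweighted least-squares methods.

All matrices in our lower bounds have orthonormal columns. For these, a product $A^Tc$, a row of $A$, or a column of $AA^T$ costs one query, and a solution of $A^TDAx=g$ costs two.

We seek $x$ with $Ax>0$, or equivalently a solution of $Ax\ge e$. We say that $A$ has *margin* $\varepsilon>0$ if its range contains a vector $p$ with $e\cdot p=m$ and $p\ge\varepsilon e$. Necessarily $\varepsilon\le1$. On the other hand, if $A^Tq=0$ for some $q>0$, then the system is infeasible.

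## 3. Replying to a Query

As in Nemirovsky [16], we reveal the matrix only as the queries require. A *position* $(U,V,p,q)$ consists of subspaces $U,V$ of $R^m$ and vectors $p,q\in R^m$ with

$$U\perp V,\qquad p\perp V,\qquad q\perp U .$$

Here $U$ is the part of the range of $A$ revealed so far, and $V$ is the revealed part of its orthogonal complement. The vector $p$ may still be put in the range, or else $q$ may be put in the complement.

Consider the following game, which starts from $(\{0\},\{0\},e,e)$. The adversary may at any time replace $p$ and $q$ by other vectors that form a position with $U$ and $V$. A round has three parts.

(i) The opponent may add to $U$ one vector orthogonal to $V$ and $q$.

(ii) The opponent names $d\in(0,\infty]^m$ and $c\in R^m$.

(iii) The adversary, possibly after changing $p$ and $q$, gives a *reply*. This is a nonzero triple $(w,y,\tau)\in R^m\times R^m\times R$ with

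$$w+y/d=\tau c,\qquad w\cdot y=0,\qquad w\perp V+Rq,\qquad y\perp U+Rp. \tag{2}$$

Then $w$ is added to $U$ and $y$ to $V$, which gives a new position.

During $k$ rounds we always have $\dim U\le2k$ and $\dim V\le k$.

**Lemma 1.** Let $2k+1\le n\le m-k-1$. Suppose that the adversary can always complete $k$ rounds and end with $(p,q)$ in a given set $K$. Then for every method there are $(p,q)\in K$ and $m\times n$ matrices $A_+$, $A_-$ with orthonormal columns such that the first $k$ queries have the same answers for both matrices, $p$ lies in the range of $A_+$, and $A_-^Tq=0$.

*Proof:* We run the method while maintaining a subspace $X$ of $R^n$ and a linear isometry $F$ of $X$ onto $U$. Consider a query. If $z\notin X$, extend $F$ to $X+Rz$ by sending the new unit normal to a unit vector orthogonal to $U$, $V$ and $q$. This is part (i) of a round.

If $A$ has orthonormal columns and extends $F$, then $\|x-z\|=\|Ax-Fz\|$. Hence, in terms of $w=Ax$, minimizing (1) amounts to minimizing $\sum d_i'(w_i-c_i')^2$ over the range of $A$, where

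$$d_i'=d_0+d_i,\qquad c_i'=\frac{d_0(Fz)_i+d_ic_i}{d_i'}.$$

When $d_i=\infty$ we take $c_i'=c_i$. Name $(d',c')$ in part (ii), let $(w,y,\tau)$ be the reply, and extend $F$ so that its range contains $w$.

If $\tau\ne0$, scale the reply so that $\tau=1$ and answer $x=F^{-1}w$. For every $A$ with orthonormal columns that extends $F$ and has range orthogonal to $V$, we have $Ax=w$ and $A^Ty=0$. The equation $w+y/d'=c'$ is then the optimality condition, and the multipliers are determined by $y$ and the query.

If $\tau=0$, then $0=w\cdot y=-\sum y_i^2/d_i'$. Thus $y$ is supported on the rows of infinite weight and $w=0$. So $y\neq0$ is a linear relation among those rows, and we give it as the answer.

After $k$ rounds, choose $n$-dimensional subspaces with

$$U+Rp\subseteq W_+\subseteq V^\perp,\qquad U\subseteq W_-\subseteq (V+Rq)^\perp .$$

Extend $F$ to isometries $A_\pm$ of $R^n$ onto $W_\pm$. ∎

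It is enough to consider finite weights. Indeed, suppose that from some position the adversary can respond to every finite $d$ with a new pair $(p,q)$ in a fixed compact set. Replace the infinite weights by $\nu$, normalize the reply to unit length, and let $\nu\to\infty$ along a convergent subsequence. All the conditions pass to the limit.

So fix a position, finite weights $D=\operatorname{diag}(d)$, and a vector $c$. Let

$$Z=D^{1/2}U+D^{-1/2}V+R\,D^{1/2}c .$$

Let $P$ and $Q$ be the orthogonal projections of $D^{1/2}p$ and $D^{-1/2}q$ onto $Z^\perp$, and define

$$\Gamma(p,q)=\|P\|\,\|Q\|+P\cdot Q\ \ge 0 .$$

This quantity tells us when a reply is available.

**Lemma 2.** If $\dim U+\dim V\le m-3$ and $\Gamma(p,q)\ge2\,p\cdot q\ge0$, then there is a reply with $p$ and $q$ unchanged.

*Proof:* Multiply $U,p,c,w$ by $D^{1/2}$ and $V,q,y$ by $D^{-1/2}$. This reduces us to the case $D=I$. Let $H=(U+V)^\perp$, and write $c=c_U+c_V+c'$ with components in $U$, $V$ and $H$. We look for a reply of the form

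$$w=c_U+\tfrac12(c'+f),\qquad y=c_V+\tfrac12(c'-f),\qquad \tau=1,$$

with $f\in H$. Conditions (2) hold provided that

$$\|f\|=\|c'\|,\qquad f\cdot p=c'\cdot p,\qquad f\cdot q=-c'\cdot q .$$

If $c'=0$, take $f=0$. Otherwise we may assume $\|c'\|=1$. Put $\alpha=c'\cdot p$, $\beta=c'\cdot q$ and $g=p\cdot q$. The components of $p$ and $q$ in $H$ are $p'=\alpha c'+P$ and $q'=\beta c'+Q$. Since $p-p'\in U$ and $q-q'\in V$, we have $g=p'\cdot q'=\alpha\beta+P\cdot Q$.

We therefore want $p',q',f$ to have the Gram matrix

$$\begin{bmatrix}\alpha^2+\|P\|^2& g&\alpha\\ g&\beta^2+\|Q\|^2&-\beta\\ \alpha&-\beta&1\end{bmatrix}.$$

The Schur complement of the last entry has diagonal entries $\|P\|^2$ and $\|Q\|^2$. Its off-diagonal entry is $g+\alpha\beta=2g-P\cdot Q$. This is at most $\|P\|\|Q\|$ because $\Gamma\ge2g$, and at least $-\|P\|\|Q\|$ because $g\ge0$. The matrix is thus positive semidefinite, and so is the Gram matrix of three vectors in $R^3$.

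As $\dim H\ge3$, some isometry of $R^3$ into $H$ takes the first two vectors to $p'$ and $q'$. Let $f$ be the image of the third. ∎

The next lemma shows how to increase $\Gamma$ without changing $p\cdot q$. Define

$$L=DU+V+\operatorname{span}\{Dc,\,Dp,\,p,\,q,\,e\},\qquad L'=U+D^{-1}V+\operatorname{span}\{c,\,D^{-1}q,\,p,\,q,\,e\}.$$

**Lemma 3.** Let $\delta\perp L$ and $\delta'\perp L'$ have disjoint supports. Then $(U,V,p+\delta,q+\delta')$ is a position with the same values of $e\cdot p$, $e\cdot q$ and $p\cdot q$, and

$$\Gamma(p+\delta,q+\delta')\ge\Gamma(p,q)+\|D^{1/2}\delta\|\,\|D^{-1/2}\delta'\| .$$

*Proof:* The first assertions are immediate. The vectors $\xi=D^{1/2}\delta$ and $\zeta=D^{-1/2}\delta'$ are orthogonal to $Z$, to $D^{1/2}p$, to $D^{-1/2}q$ and to each other. Hence $P$ and $Q$ become $P+\xi$ and $Q+\zeta$, and their inner product is unchanged. By the Cauchy–Schwarz inequality,

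$$(\|P\|^2+\|\xi\|^2)^{1/2}(\|Q\|^2+\|\zeta\|^2)^{1/2}\ge\|P\|\|Q\|+\|\xi\|\|\zeta\| .\qquad ∎$$

## 4. Perturbations that Preserve Positivity

We need perturbations of length about $\sqrt m$ that do little harm to the positivity of $p$ and $q$. A single positive entry of height $\sqrt m$ would be ideal: it is as long as $e$, but carries only a fraction $1/\sqrt m$ of the mass of $e$. We first show that any subspace of small codimension contains a vector close to such a spike. The proof uses the device of Cohen et al. [6] of reweighting rows so as to reduce their leverage.

**Lemma 4.** Let $M$ be a subspace of $R^N$ of dimension at most $\kappa$, where $\kappa$ is a positive integer, and suppose that $\theta=2\kappa/N\le1/2$. Then there are $\delta\perp M$ and an index $a$ with

$$\delta_a=1,\qquad |\delta_i|\le2\theta\quad(i\ne a),\qquad \sum_{i\ne a}\delta_i^2\le4\theta .$$

*Proof:* Let $v_1,\dots,v_N\in R^\kappa$ be the rows of a matrix whose columns span $M$. For $\sigma>0$ put $B=\sigma I+\sum\omega_iv_iv_i^T$, and minimize

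$$\log\det B-\theta\sum\log\omega_i\qquad\text{over } 0<\omega_i\le1 .$$

The minimum is attained because $\det B\ge\sigma^\kappa$. At a minimizer, the numbers $\lambda_i=\omega_iv_i^TB^{-1}v_i$ satisfy $\lambda_i\le\theta$, with equality whenever $\omega_i<1$. Since $\sum\lambda_i\le\kappa<\theta N$, some index $a$ has $\omega_a=1$.

Put $g_i=\omega_iv_i^TB^{-1}v_a$. Then $|g_i|\le(\omega_i\lambda_i\lambda_a)^{1/2}\le\theta$, and

$$\sum g_i^2\le\sum\omega_i(v_i^TB^{-1}v_a)^2\le v_a^TB^{-1}v_a\le\theta .$$

Moreover $v_a-\sum g_iv_i=\sigma B^{-1}v_a$, and this vector has squared length at most $\sigma\theta$.

Let $\sigma\to0$ along a subsequence on which $a$ is constant and $g$ converges. In the limit, the $a$th unit vector minus $g$ is orthogonal to $M$. Divide it by $1-g_a\ge1/2$. ∎

To keep the small entries of successive perturbations from accumulating, we stop moving a coordinate once it has drifted too far, as in the partial coloring method of Lovett and Meka [13]. Fix $0<\eta\le1/4$. Call an index $i$ *free* if $|p_i-1|<\eta$ and $|q_i-1|<\eta$, and let

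$$\Phi(p)=\sum_i\min\{(p_i-1)^2,\eta^2\}.$$

**Lemma 5.** Let $t\ge1$, and suppose that $\kappa$ is an integer with

$$\dim U+\dim V+5\le\kappa,\qquad 20\kappa t\le\eta m,\qquad \Phi(p)+\Phi(q)\le\eta^2m/2 .$$

Then there are $\delta\perp L$ and $\delta'\perp L'$, supported on disjoint sets of free indices, with

$$\|D^{1/2}\delta\|\,\|D^{-1/2}\delta'\|\ge\|\delta\|\,\|\delta'\| .$$

Each of them may be chosen to be of either of the following types.

(a) A *spike*. One entry equals $t$, and the others are at most $\eta$ in absolute value. It increases $\Phi$ by at most $5\eta t$.

(b) A *flat move* of any prescribed length $\beta\le\eta\sqrt{m/10}$. All entries are at most $\eta$ in absolute value. It increases $\Phi$ by at most $\beta^2$.

*Proof:* At least $m/2$ indices are free. Let $N=\lfloor m/4\rfloor$; the hypotheses give $m\ge400$, so $N\ge m/5$. Choose disjoint sets $J$ and $J'$ of $N$ free indices each, such that $d_i\ge d_j$ for all $i\in J$ and $j\in J'$. We support $\delta$ on $J$ and $\delta'$ on $J'$, which gives the displayed inequality.

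We describe $\delta$, the case of $\delta'$ being the same. Let $M$ be the restriction of $L$ to $J$, so that $\dim M\le\kappa$. Note that $\delta\perp L$ implies $\delta\cdot(p-e)=0$.

For (a), we have $\theta=2\kappa/N\le\eta/(2t)$. Let $\delta$ be $t$ times the vector of Lemma 4. Its entries other than $\delta_a$ are at most $\eta$ in absolute value, and their squares sum to at most $2\eta t$. Because its support is free,

$$\Phi(p+\delta)-\Phi(p)\le\eta^2+\sum_{i\ne a}\big(2(p_i-1)\delta_i+\delta_i^2\big)\le\eta^2-2(p_a-1)t+2\eta t\le5\eta t .$$

For (b), a vertex of $\{\delta\in[-1,1]^J:\delta\perp M\}$ has at least $N-\kappa\ge m/10$ entries equal to $\pm1$. Scale it to length $\beta$. Then its entries are at most $\eta$ in absolute value, and

$$\Phi(p+\delta)-\Phi(p)\le2\delta\cdot(p-e)+\|\delta\|^2=\beta^2 .\qquad ∎$$

Only free coordinates are moved. So after any sequence of such perturbations starting from $e$, every coordinate lies in $[1-2\eta,\,1+\eta+t]$. A coordinate that has not received the large entry of a spike lies within $2\eta$ of $1$.

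## 5. The Lower Bound

**Theorem 1.** Let $k$ and $\ell$ be positive integers with

$$k\le10^{-6}\min\{n,\ m-n,\ \sqrt{\ell m}\},$$

and let $\varepsilon=\frac12(4m)^{2-2\ell}$. For every method there are $m\times n$ matrices $A_+$ and $A_-$ with orthonormal columns such that:

(a) the first $k$ queries have the same answers for both matrices;

(b) $A_+$ has margin $\varepsilon$;

(c) $A_-^Tq=0$ for some $q$ with $e\cdot q=m$ and $q\ge\varepsilon e$.

If $\ell=1$, the vector $p$ that certifies (b) satisfies $p\le(\sqrt m+2)e$.

*Proof:* We give a strategy for the adversary and apply Lemma 1. The $k$ rounds are divided into at most $\ell$ phases, each of at most $h=\lceil k/\ell\rceil$ rounds. Put $\eta=1/4$, $\kappa=8k$ and $t=256h$. We have

$$h^2\le kh\le k^2/\ell+k\le2\cdot10^{-6}m .$$

Hence $t^2\le m$ and $20\kappa t\le\eta m$. Also $\dim U+\dim V+5\le\kappa$ throughout.

We first describe one phase, assuming that it starts with $p=q=e$. Let $K_j$ be the compact set of pairs with

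$$e\cdot p=e\cdot q=p\cdot q=m,\qquad \tfrac12e\le p,\,q\le(t+2)e,\qquad \Phi(p)+\Phi(q)\le\frac{jm}{32h}.$$

Thus $(e,e)\in K_0$. Suppose that $(p,q)\in K_j$ with $j<h$, and that the opponent names finite weights. The adversary adds a pair of spikes to $p$ and $q$, and does this $\lceil2m/t^2\rceil\le3m/t^2$ times, recomputing $L$, $L'$ and the free indices each time. The total increase in $\Phi(p)+\Phi(q)$ is at most

$$\frac{3m}{t^2}\cdot10\eta t<\frac{8m}{t}=\frac m{32h}.$$

So $\Phi(p)+\Phi(q)$ never exceeds $m/32=\eta^2m/2$, Lemma 5 applies each time, and the final pair lies in $K_{j+1}$.

By Lemma 3, each pair of spikes increases $\Gamma$ by at least $t^2$. At the end, therefore, $\Gamma\ge2m=2\,p\cdot q$, and Lemma 2 provides a reply. Infinite weights are handled by compactness, as explained in Section 3. This completes the proof when $\ell=1$.

To begin another phase we restore the condition $p=q=e$ by centering and rescaling. Let $\bar p$ minimize $q\cdot u-\sum\log u_i$ over the positive vectors $u\in p+U$. The minimum exists since $q>0$. Put $\bar q=e/\bar p$. Then $\bar p-p\in U$, and optimality gives $\bar q-q\perp U$. It follows that $(U,V,\bar p,\bar q)$ is a position, and that

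$$\bar p\cdot q+p\cdot\bar q=\bar p\cdot\bar q+p\cdot q=2m .$$

Since $p,q\ge e/2$, every entry of $\bar p$ and $\bar q$ is at most $4m$, and hence also at least $1/(4m)$.

Now divide $U$, $p$, $c$ and $w$ componentwise by $\bar p$, multiply $V$, $q$ and $y$ by $\bar p$, and multiply $d$ by $\bar p^{\,2}$. This change of coordinates preserves the rules of the game and turns $(\bar p,\bar q)$ into $(e,e)$. The next phase is played in the new coordinates.

There are at most $\ell-1$ rescalings, so the total scale factor of each coordinate lies between $(4m)^{1-\ell}$ and $(4m)^{\ell-1}$. In the original coordinates, each of the final vectors $p$ and $q$ thus has entries at least $\frac12(4m)^{1-\ell}$ and mean at most $(4m)^{\ell-1}$. Divide each by its mean. ∎

**Corollary 1.1.** Let $k$ and $\varepsilon$ be as in the theorem. A method that finds $x$ with $Ax>0$ for every $A$ with orthonormal columns and margin $\varepsilon$ makes at least $k$ queries for some such $A$.

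*Proof:* Suppose that it always stops after fewer than $k$ queries. Modify it to spend one more query evaluating $Ax$ at its output, and apply the theorem. Then $A_+x=A_-x$ is orthogonal to $q>0$, so $A_+x$ is not positive. ∎

For $n\le m/2$, taking $\ell\ge n^2/m$ shows that $\lfloor10^{-6}n\rfloor$ queries can be necessary. Without a bound on the conditioning, then, no method is better by more than a constant factor than reading the matrix column by column.

We next express the result in terms of the constant in Agmon's convergence theorem, as stated in [18, Theorem 1]. Say that $\phi$ is an *error bound* for $A$ if, whenever $Az\ge b-e$, some $x$ with $Ax\ge b$ has $\|x-z\|\le\phi$. For rows of length at most one, the relaxation method needs $O(\phi^2)$ steps to halve the distance to the feasible set.

**Corollary 1.2.** Let $n=\lfloor m/2\rfloor$, $\phi=4m^{3/4}$ and $k=\lfloor10^{-6}\sqrt m\rfloor\geq 1$, so that $k$ is of order $\phi^{2/3}$. For every method that makes fewer than $k$ queries, there is a matrix $A$ with rows of length at most one and error bound $\phi$ for which the output violates some inequality of $Ax\ge e$ by at least as much as the origin does.

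*Proof:* Take $A=A_+$ with $\ell=1$ in the preceding proof. Some entry of $Ax$ is nonpositive, so the violation is at least one. If $Az\ge b-e$, then $z+2A^Tp$ is feasible, because $AA^Tp=p\ge e/2$. Its distance from $z$ is $2\|p\|$, and $\|p\|^2\le m(\sqrt m+2)\le4m^{3/2}$. ∎

Karmarkar, O'Carroll and Sidford [9] attain the exponent $2/3$, up to logarithmic factors, with matrix-vector products alone. So, when the count is measured by $\phi$ and logarithmic factors are ignored, simultaneous projections bring no improvement in the worst case.

## 6. A Matching Upper Bound

The following is a version of the short-step method [10, 14], applied to a self-dual embedding like that of Ye, Todd and Mizuno [21]. We include the proof to check that it belongs to our class and that no factor $\log m$ is lost.

**Theorem 2.** Given $\varepsilon$, there is a method that finds $x$ with $Ax>0$, for every $A$ of margin $\varepsilon$, with at most $3\lceil4\sqrt m\,\ln(8/\varepsilon)\rceil$ queries.

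*Proof:* Let $W$ be the range of $A$, and let $T=I-\frac{\varepsilon}{2m}ee^T$. The subspaces $TW$ and $T^{-1}W^\perp$ are orthogonal complements. We maintain $p,q>0$ and $\mu>0$ with

$$p-\mu e\in TW,\qquad q-\mu e\in T^{-1}W^\perp,\qquad e\cdot p+e\cdot q=(1+\mu)m, \tag{3}$$

and with $\|pq-\mu e\|\le\mu/4$. We also keep $x$ with $p-\mu e=TAx$. Initially $p=q=e$, $\mu=1$ and $x=0$.

Conditions (3) imply $p\cdot q=\mu m$. The directions $(\Delta p,\Delta q,\Delta\mu)$ that preserve (3) form a space of dimension $m$, on which $\Delta p\cdot\Delta q=0$. The map taking such a direction to $q\Delta p+p\Delta q$ is therefore injective, and hence bijective. Put $\mu'=(1-\frac1{4\sqrt m})\mu$, and take the direction with

$$q\Delta p+p\Delta q=g,\qquad\text{where } g=\mu'e-pq .$$

This direction costs three queries. Indeed, $\Delta p=w+\alpha e$ and $\Delta q=y+\beta e$ with $w\in W$, $y\in W^\perp$ and scalars $\alpha,\beta$. With $d=q/p$, the equation reads

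$$w+y/d=g/q-\alpha e-\beta p/q .$$

Queries with $d_0=0$, weights $d$, and $c=g/q$, $e$ and $p/q$ give $w$, $y$ and the change in $x$ as affine functions of $\alpha$ and $\beta$. The remaining conditions are linear equations in $\alpha,\beta,\Delta\mu$ with known coefficients.

We have $\|g\|\le\mu/2$ and $pq\ge\frac34\mu e$. The vectors $u=\Delta p\sqrt{q/p}$ and $v=\Delta q\sqrt{p/q}$ are orthogonal and sum to $g/\sqrt{pq}$. Hence $\|u\|^2+\|v\|^2\le\mu/3$. This gives $|\Delta p_i|\le\frac23p_i$ and $|\Delta q_i|\le\frac23q_i$, so the new vectors are positive. Their product is $\mu'e+uv$, where $e\cdot(uv)=0$ and $\|uv\|\le\mu/6\le\mu'/4$. Thus the new value of $\mu$ is $\mu'$, and all the conditions are maintained.

Stop when $\mu\le\varepsilon/8$. If $p^*$ certifies the margin, then $Tp^*\ge\frac\varepsilon2e$ and $e\cdot Tp^*\le m$. Since $Tp^*$ is orthogonal to $q-\mu e$, we obtain $e\cdot q\le2\mu m/\varepsilon\le m/4$. By (3), $e\cdot TAx=m-e\cdot q\ge3m/4$, and so $e\cdot Ax\ge3m/4$. Therefore

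$$Ax=p-\mu e+\frac{\var\varepsilon}{2m}(e\cdot Ax)\,e\ \ge\ p+\Big(\frac{3\varepsilon}8-\mu\Big)e>0 .\qquad ∎$$

**Corollary 2.1.** Fix $0<\varepsilon\le1/2$, and let $n\le m/2$. The least worst-case number of queries with which a method can find $x$ with $Ax>0$, over all $m\times n$ matrices of margin $\varepsilon$, is of order $\min\{n,\sqrt m\}$.

*Proof:* Combine Corollary 1.1 for $\ell=1$ with Theorem 2 and Example 1. ∎

## 7. Two-Sided Bounds and Other Norms

Finally we consider minimizing $\|Ax-e\|_r$. For $r=\infty$ this is the problem of meeting lower and upper bounds on every component of $Ax$. One of the adversary's two vectors must now stay bounded, so only the other receives spikes. This changes the exponent.

**Theorem 3.** Let $1\le r\le\infty$ with $r\ne2$, let $0<\eta\le1/4$, and let $k$ be a positive integer with

$$k\le\frac{\eta^2}{1400}\min\{n,\ m-n,\ m^{\gamma(r)}\}.$$

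For every method there are $m\times n$ matrices $A_+$ and $A_-$ with orthonormal columns, for which the first $k$ queries have the same answers, such that

$$\min_x\|A_+x-e\|_r\le3\eta\,m^{1/r},\qquad \min_x\|A_-x-e\|_r\ge\frac{m^{1/r}}{1+3\eta}.$$

*Proof:* Let $r'$ be the conjugate exponent and let $s=\min\{r,r'\}$. Then $1\le s<2$ and $\gamma(r)=(2-s)/(2+s)$. Put

$$\kappa=8k,\qquad t=\frac\eta{200}\Big(\frac mk\Big)^{1/s},\qquad \beta=\frac{2m}t .$$

Since $s\ge1$, we have $kt\le\eta m/200$, and so $20\kappa t\le\eta m$. Since $1+2/s\ge2$, the hypothesis on $k$ gives

$$k^{1+2/s}\le(\eta^2/1400)^2\,m^{2/s-1},$$

which is the same as $t\ge7\sqrt{km}/\eta$. Hence $t\ge1$ and $k\beta^2\le4\eta^2m/49$. In particular $\beta\le\eta\sqrt{m/10}$, and

$$k(\beta^2+5\eta t)\le\Big(\frac4{49}+\frac1{40}\Big)\eta^2m\le\frac{\eta^2m}2 . \tag{4}$$

In each round the adversary adds one spike to one vector and one flat move of length $\beta$ to the other. The spikes go to $q$ if $r>2$, and to $p$ if $r<2$. By (4), Lemma 5 applies in all $k$ rounds. By Lemma 3 we then have $\Gamma\ge t\beta=2m$, so Lemma 2 provides a reply.

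After $j$ rounds the following conditions hold:

- $e\cdot p=e\cdot q=p\cdot q=m$ and $\Phi(p)+\Phi(q)\le j(\beta^2+5\eta t)$;
- the vector receiving flat moves is within $2\eta$ of $e$ in every coordinate;
- the other vector is within $2\eta$ of $e$ in all but at most $j$ coordinates, and within $2t$ in those.

These conditions define a compact set, so they can also be maintained against infinite weights.

Since $2tk^{1/s}\le\eta m^{1/s}$, the final vectors satisfy

$$\|p-e\|_r\le3\eta\,m^{1/r},\qquad \|q-e\|_{r'}\le3\eta\,m^{1/r'} .$$

Apply Lemma 1. The bound for $A_+$ holds because $p$ is in its range. For any $x$, Hölder's inequality gives

$$m=q\cdot(e-A_-x)\le(1+3\eta)\,m^{1/r'}\,\|A_-x-e\|_r ,$$

which is the bound for $A_-$. ∎

**Corollary 3.1.** Fix $1\le r\le\infty$ with $r\neq2$, fix $C\ge1$, and let $n=\lfloor m/2\rfloor$. A method that always finds $x$ with $\|Ax-e\|_r$ at most $C$ times the minimum needs at least order $m^{\gamma(r)}$ queries in the worst case.

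*Proof:* Choose $\eta$ with $3\eta(1+3\eta)C<1$. As in Corollary 1.1, add a query that evaluates $Ax$ at the output, and apply the theorem. Then $A_+x=A_-x$, so the residual for $A_+$ exceeds $C$ times the minimum. ∎

The algorithms of [1] and [8] attain this count up to logarithmic factors, for $1<r<\infty$ and for $r\in\{1,\infty\}$ respectively.
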